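# Sharp Limits on Debiasing Federated Learning with Client-Specific Minimum Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-device federated learning (FL) systems often make a client wait $R$ rounds between two participations. Sun et al. (2024) showed that increasing this minimum separation reduces the bias of Federated Averaging (FedAvg), and left open the case where each client has its own separation $R_i$. We show that in this case the bias is neither monotone nor stable. We construct populations of $N$ clients, with all separations between $N/e$ and $N$, whose long-run participation is arbitrarily close to uniform. Asking one client to wait one more round then leaves about a $1/e$ fraction of all clients with an arbitrarily small share of the rounds. We also prove that, for all availabilities and separations, the participation distribution lies within total variation distance $(1+1/\min_i R_i)/e$ of an explicit mean-field formula. Our construction shows that the constant $1/e$ is optimal. For a common separation, the same formula has error at most $1/(R+1)$.

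## 1 Introduction

Federated learning trains a model on data that stay on the clients' devices, most often with FedAvg [2]. Few clients take part in any one round, and some are available much more often than others. FedAvg therefore optimizes an objective in which each client is weighted by its participation frequency. The usual remedy is to reweight the updates [3, 4, 5].

Systems that train with differential privacy also impose a minimum separation: after participating, a client is excluded for $R$ rounds [6]. Sun et al. [1] modeled this rule as a Markov chain and found that it has a debiasing effect of its own. Their Theorem 2 shows that, when all but the smallest availabilities are nearly equal, participation approaches the uniform distribution as $R$ grows. They also consider giving each client its own separation $R_i$, and leave the corresponding extension of that theorem open.

This extension matters because it would let a server correct the bias by making over-represented clients wait longer. One would expect a small change in the separations to have a small effect, predictable by a mean-field calculation. We determine how far this expectation can fail. Our contributions are as follows, and Appendix A compares them with earlier work.

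1. We prove that the $\ell_1$ error of the mean-field prediction is at most $\frac2e(1+1/\min_iR_i)$, with no condition on the availabilities or the population size (Theorem 1).
2. We construct populations in which adding one round to one separation raises the $\ell_1$ bias from nearly $0$ to nearly $2/e$ or more (Theorem 2). Both chains have a unique limiting distribution, so the effect does not depend on initialization. The same populations show that the constant in Theorem 1 is optimal.
3. We show that the jump persists when all separations lie in $[N/\rho,N-1]$, for any $1<\rho\le e$. Its size is at least $2\ln\rho/\rho-\epsilon$. As $\rho\to1$, this matches to first order the largest bias that such separations permit.

**Notations:** We write $[N]=\{1,\dots,N\}$, and $\mathbf u$ is the uniform distribution on $[N]$. For a distribution $\pi$, let $\pi(S)=\sum_{i\in S}\pi_i$. Total variation distance is half the $\ell_1$ distance. Finally, $z^+=\max(z,0)$ and $R_{\min}=\min_iR_i$.

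## 2 Problem formulation

The clients aim to minimize $F(x)=\frac1N\sum_{i=1}^Nf_i(x)$. In round $t$, one client $X_t$ is selected. It takes $K$ gradient steps of size $\alpha$ on its own objective, starting from $x_t$, and the result is $x_{t+1}$. This is the setting of [1] with batch size one. It also covers fixed groups of devices that participate together, as in the experiments of [1].

**Client-specific minimum separation.** Client $i$ has an availability $p_i>0$ and an integer separation $R_i\ge1$. Only ratios of availabilities matter, so we do not normalize them. Client $i$ is *eligible* in round $t$ if it was not selected in the previous $R_i$ rounds. Its eligibility indicator and selection probability are

$$
a_i(t)=1-\sum_{k=1}^{R_i}\mathbb 1\{X_{t-k}=i\},\qquad
P(X_t=i\mid X_{t-1},X_{t-2},\dots)=\frac{p_ia_i(t)}{\sum_jp_ja_j(t)}. \tag{1}
$$

The following assumption guarantees that some client is always eligible.

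**Assumption 1.** For some $m\ge2$, at least $m$ clients have $R_i\le m-1$.

## 3 The participation chain and its properties

The last $\max_iR_i$ selections form a finite Markov chain. For a stationary version $(X_t)_{t\in\mathbb Z}$, define the *participation distribution* by $\pi_i=P(X_0=i)$. As in [1], we measure its bias by $\|\pi-\mathbf u\|_1$. Our examples will satisfy the next criterion (see Appendix B for the proof).

**Lemma 1.** *If some $m\ge3$ clients all have separation $m-2$, then the chain has a single recurrent class, and this class is aperiodic. In particular, the law of $X_t$ converges to the same $\pi$ from every initial history.*

There is a natural prediction for $\pi$. By (1), client $i$ is eligible with probability $1-R_i\pi_i$. If the denominator in (1) were a constant $1/\theta$, we would have $\pi_i=\theta p_i(1-R_i\pi_i)$. This suggests the *mean-field distribution*

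$$
\hat\pi_i=\frac{\theta p_i}{1+\theta p_iR_i},\qquad\text{where $\theta>0$ is chosen so that }\sum_i\hat\pi_i=1. \tag{2}
$$

Assumption 1 gives $\sum_i1/R_i>1$, so $\theta$ exists and is unique. For a common separation, (2) is the Dan–Towsley approximation for first-in first-out (FIFO) caches [10].

The common case can be settled by classical results of King [8] and Yu [9]. We record it as a baseline (see Appendix B for the proof).

**Proposition 1.** *Let $\pi_R$ and $\hat\pi_R$ correspond to a common separation $1\le R\le N-1$. For every $p$:*

1. *$\|\pi_R-\mathbf u\|_1$ is nonincreasing in $R$.*
2. *$\|\pi_{R+1}-\pi_R\|_1\le2/(R+2)$ for $R\le N-2$.*
3. *$\|\pi_R-\hat\pi_R\|_1\le2/(R+1)$.*

Thus a large common separation acts monotonically, stably and predictably. All three properties fail for client-specific separations.

## 4 Asymptotic bias under client-specific separations

We first bound the error of the prediction (see Appendix C for the proof).

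**Theorem 1.** *Suppose Assumption 1 holds. For every $p$ and every stationary version of the chain,*

$$
\|\pi-\hat\pi\|_1\le\frac2e\Big(1+\frac1{R_{\min}}\Big).
$$

*In particular, the true bias $\|\pi-\mathbf u\|_1$ and the predicted bias $\|\hat\pi-\mathbf u\|_1$ differ by at most this amount.*

The proof looks at the rounds won by clients that exceed their prediction. In such a round, any other client is either eligible or recently selected. The first case is limited by the selection rule (1), through Jensen's inequality. The second is limited by the maximal ergodic inequality, which is where the constant $e$ enters.

There is also an elementary bound. If all $R_i\ge N/\rho$, then $\pi_i\le\rho/N$, and therefore

$$
\|\pi-\mathbf u\|_1=2\sum_i(\pi_i-1/N)^+\le2(1-1/\rho). \tag{3}
$$

## 5 Raising one separation and its effect on FedAvg

We now state the main result (see Appendix E for the proof).

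**Theorem 2.** *Let $1<\rho\le e$, $\sigma=\ln\rho/\rho$ and $\epsilon>0$. There is an integer $b$ such that, for every sufficiently large multiple $N$ of $b$, there exist:*

- *availabilities with $\max_ip_i/\min_ip_i\le N^{31}$;*
- *separation vectors $\mathbf R,\mathbf R'$ with entries in $[N/\rho,N-1]$, where $\mathbf R'$ is obtained by adding $1$ to one entry of $\mathbf R$.*

*Both systems satisfy the hypothesis of Lemma 1. Their participation distributions $\pi,\pi'$, and the mean-field distribution $\hat\pi$ of $(p,\mathbf R)$, have the following properties.*

1. *$\|\pi-\mathbf u\|_1\le\epsilon$, whereas $\|\pi'-\mathbf u\|_1\ge2\sigma-\epsilon$.*
2. *There is a set $S$ with $\big||S|/N-\sigma\big|\le\epsilon$ and $\pi'(S)\le\epsilon$.*
3. *$\|\pi-\hat\pi\|_1\ge2\sigma-\epsilon$, whereas $\|\pi'-\hat\pi\|_1\le\epsilon$.*

Taking $\rho=e$ and using Theorem 1, we obtain the exact worst case:

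$$
\lim_{r\to\infty}\ \sup_{N,\ p,\ \mathbf R:\ R_{\min}\ge r}\|\pi-\hat\pi\|_1=\frac2e .
$$

At the other end, the ratio of $2\ln\rho/\rho$ to the bound (3) tends to $1$ as $\rho\to1$. Near the cyclic regime, one extra round can therefore take a nearly unbiased system to nearly the largest bias possible.

The jump carries over to the output of FedAvg.

**Corollary 1.** *For all $G,\epsilon>0$, there are a pair of systems as in Theorem 2 and $1$-smooth, strongly convex objectives with $|\nabla f_i-\nabla F|\le G$ for which the following holds. For every $\alpha\in(0,1)$, every $K\ge1$ and every initialization,*

$$
\lim_{t\to\infty}|\mathbb E\nabla F(x_t)|\le\epsilon G\ \text{ under }\mathbf R,\qquad
\lim_{t\to\infty}|\mathbb E\nabla F(x_t)|\ge\Big(\frac1{e-1}-\epsilon\Big)G\ \text{ under }\mathbf R'.
$$

**The construction.** Fix integers $b\ge3$ and $1\le h\le b-1$, and a number $\lambda\in(0,1]$. Let $n$ be large and put $N=b(n+1)$. The population consists of groups $\mathcal G_0,\dots,\mathcal G_{b-1}$. For $k\ge1$, group $\mathcal G_k$ has $n$ clients, each with

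$$
\text{availability }\lambda^k\qquad\text{and}\qquad\text{separation }n\max(b-k,h)-2 .
$$

Group $\mathcal G_0$ has $n+b$ clients, arranged in five levels from highest to lowest.

| Level | Name | Number | Separation | Availability |
|---|---|---|---|---|
| 1 | leader | $1$ | $N-1$ | $N^{30}$ |
| 2 | followers | $b-2$ | $N-2$ | $N^{24}$ |
| 3 | sweeper | $1$ | $N-b-1$ | $N^{18}$ |
| 4 | switch | $1$ | $N-2$ in $\mathbf R$, and $N-1$ in $\mathbf R'$ | $N^{12}$ |
| 5 | runners | $n-1$ | $N-b-1$ | $N^{6}$ |

The last $h$ groups contain $hn$ clients with separation $hn-2$. Hence Assumption 1 holds and Lemma 1 applies.

Call a round *orderly* if it goes to the highest level of $\mathcal G_0$ that has an eligible client, or if no client of $\mathcal G_0$ is eligible. Almost all rounds are orderly. The key step is that the switch controls the pattern of the whole group (see Appendix D for the proof).

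**Lemma 2.** *Suppose rounds $0,\dots,N^4-1$ are orderly, starting from any history. There is an integer $\tau$ such that the set of these rounds used by $\mathcal G_0$ differs in $O(N^3)$ elements from the corresponding part of*

$$
\{t:(t-\tau)\bmod N<N/b\}\ \text{ under }\mathbf R,\qquad
\{t:t\equiv\tau \pmod b\}\ \text{ under }\mathbf R'.
$$

*The implied constant depends only on $b$.*

To see the mechanism, cut time into laps of $N$ rounds. The leader and followers occupy $b-1$ consecutive rounds of each lap, and each runner tries to come $b$ rounds earlier in each successive lap.

- Under $\mathbf R$, the switch extends this obstacle to length $b$. The runners cannot cross it and pile up in one block. Each later group becomes eligible while the earlier groups are being served, so it queues behind them. Almost every client then participates once per lap.
- Under $\mathbf R'$, the sweeper pushes the switch away. The runners cross the obstacle one at a time and become evenly spaced. The other groups then follow (2), and the more available ones take nearly all the remaining rounds.

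This does not contradict the convergence of the reweighted algorithm in [1]. It shows that the weights $1/(N\pi_i)$ which that algorithm must learn can change drastically when a single separation changes by one.

## 6 Conclusion

With a common minimum separation, waiting longer never increases the participation bias. With client-specific separations, one extra round for one client can nearly exclude a $1/e$ fraction of the population. The same constant is the exact worst-case total variation error of the mean-field formula for large separations.

Our example uses a large polynomial availability ratio, whose exponent we have not optimized. We do not determine the smallest ratio that permits a jump, or whether $2\ln\rho/\rho$ is the exact worst-case $\ell_1$ error for $1<\rho<e$.

## References

[1] Z. Sun, Z. Zhang, Z. Xu, G. Joshi, P. Sharma, E. Wei. Debiasing federated learning with correlated client participation. arXiv:2410.01209, 2024.

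[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.

[4] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. arXiv:2409.17446, 2024.

[5] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.

[6] Z. Xu et al. Federated learning of Gboard language models with differential privacy. ACL Industry Track, 2023.

[7] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, T. Zhang. On the convergence of federated averaging with cyclic client participation. ICML, 2023.

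[8] W. F. King III. Analysis of demand paging algorithms. IFIP Congress, 1971.

[9] Y. Yu. On the inclusion probabilities in some unequal probability sampling plans without replacement. Bernoulli 18(1):279–289, 2012.

[10] A. Dan, D. Towsley. An approximate analysis of the LRU and FIFO buffer replacement schemes. SIGMETRICS, 1990.

[11] N. Tsukada, R. Hirade, N. Miyoshi. Fluid limit analysis of the FIFO and RR caching for the independent reference model. Tokyo Institute of Technology, Report B-465, 2011.

[12] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann. Math. Statist. 35:1491–1523, 1964.

[13] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. NeurIPS, 2019.

[14] J. Krug, P. A. Ferrari. Phase transitions in driven diffusive systems with random rates. J. Phys. A 29, 1996.

[15] S. A. Janowsky, J. L. Lebowitz. Finite-size effects and shock fluctuations in the asymmetric simple-exclusion process. Phys. Rev. A 45, 1992.

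[16] P. Michel, S. Mischler, B. Perthame. General relative entropy inequality: an illustration on growth models. J. Math. Pures Appl. 84, 2005.

[17] R. Durrett. Probability: Theory and Examples, 5th edition, Section 6.2. Cambridge University Press, 2019.

## Appendix A. Related work

**Correlated participation in FL.** The model and the question are due to Sun et al. [1]. Cyclic participation, which is the largest common separation, is analyzed in [7]. The methods of [3, 4, 5] correct for unknown availability by modifying the updates. They do not study how separations determine participation frequencies.

**Caches and sampling without replacement.** For a common separation, the selected clients form the miss sequence of a FIFO cache under independent requests. The product-form stationary law is due to King [8], and it coincides with rejective sampling [12]. Part 1 of Proposition 1 is Yu's theorem [9] read through this correspondence. Parts 2 and 3 are elementary consequences of the product form, and the accuracy of this type of approximation is classical [10, 11, 12]. Theorem 1 does not use a product form.

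**Blocking bandits.** The closest earlier result is due to Basu et al. [13]. They study the deterministic rule that always plays the best unblocked arm, and prove that it earns a $1-1/e$ fraction of a linear programming bound. They also give an instance with ratio close to $3/4$. Their rule is the limit of (1) when all availability ratios diverge. Theorem 1 obtains the same constant for arbitrary availabilities, where there is no priority order to induct on. Theorem 2 concerns a different phenomenon, the sensitivity of a unique limiting distribution to a single separation.

**Techniques.** That a slow particle or a local bottleneck can create a macroscopic jam is well known for exclusion processes [14, 15], and this idea motivates our construction. Lemma 6 uses a weighted relative entropy, in the spirit of entropy methods for renewal equations [16].

## Appendix B. Proofs of Lemma 1 and Proposition 1

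### B.1 Proof of Lemma 1

List the $m$ clients from least to most recently selected, breaking ties arbitrarily. The first two are always eligible. Selecting the first rotates the list. Selecting the second swaps the first two entries and then rotates the list. These two moves generate all permutations.

From any state we can therefore reach a prescribed list, and then cycle through it until the earlier history has left the state. Thus one state is reachable from every state, and there is a single recurrent class. This class contains the round-robin cycle through all $m$ clients and a round-robin cycle through $m-1$ of them. Its period divides both $m$ and $m-1$, so it equals $1$. ∎

### B.2 Proof of Proposition 1

Let $E_k$ denote the $k$-th elementary symmetric polynomial, and let $p_{-i}$ be $p$ without its $i$-th entry. Give each tuple of distinct clients $(i_0,\dots,i_R)$ probability proportional to $p_{i_0}\cdots p_{i_R}$. The conditional law of the last entry is (1), and the first $R$ entries have the same law as the last $R$. This law is therefore stationary. It is the only one for $R\le N-2$ by irreducibility [1, Lemma 1], while for $R=N-1$ every stationary version has $\pi=\mathbf u$. Hence

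$$
\pi_R=\frac{q_{R+1}}{R+1},\qquad\text{where}\quad q_k^i=\frac{p_iE_{k-1}(p_{-i})}{E_k(p)} .
$$

Theorem 1 of [9] states that $q_{k+1}/(k+1)$ is majorized by $q_k/k$. Since $\|\cdot-\mathbf u\|_1$ is symmetric and convex, part 1 follows.

The odds $q_k^i/(1-q_k^i)=p_iE_{k-1}(p_{-i})/E_k(p_{-i})$ increase with $k$ by Newton's inequalities. So $q_k^i\le q_{k+1}^i$. This gives $\pi_{R+1}\ge\frac{R+1}{R+2}\pi_R$ entrywise, which implies part 2.

Let $\vartheta=E_R(p)/E_{R+1}(p)$. Then $q_{R+1}^i=\vartheta p_i(1-q_R^i)$, and monotonicity yields

$$
q_R^i\le\frac{\vartheta p_i}{1+\vartheta p_i}\le q_{R+1}^i .
$$

Summing the left inequality and comparing with (2) gives $\vartheta\ge R\theta$. The right inequality then gives $\pi_R\ge\frac R{R+1}\hat\pi_R$ entrywise, which implies part 3. ∎

## Appendix C. Proof of Theorem 1

We use Wiener's maximal inequality [17]. If $(I_t)$ is stationary, nonnegative and integrable, and $M=\sup_{k\ge1}\frac1k\sum_{t=0}^{k-1}I_t$, then $P(M>z)\le\mathbb EI_0/z$ for all $z>0$.

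Rescale $p$ so that $\theta=1$. Put $\beta_i=R_i\hat\pi_i\in(0,1)$, so that $\hat\pi_i=p_i(1-\beta_i)$. Let

$$
U=\{i:\pi_i>\hat\pi_i\},\quad D=[N]\setminus U,\quad q=\pi(U),\quad\hat q=\hat\pi(U),\quad\gamma=1+1/R_{\min}.
$$

We may assume $U\ne\emptyset$. Since $\|\pi-\hat\pi\|_1=2(q-\hat q)$, we must show that $q-\hat q\le\gamma/e$. Define

$$
I_t=\mathbb 1\{X_t\in U\},\qquad y_i=\mathbb E[I_0a_i(0)]\in[0,q],\qquad\phi(z)=\frac z{1-z}.
$$

**Step 1: eligible clients.** Let $W_U=\sum_{i\in U}p_ia_i(0)$, define $W_D$ likewise, and put $g=W_U/(W_U+W_D)$. By (1), $y_i=\mathbb E[g\,a_i(0)]$. For $i\in D$ we have $g\,a_i(0)<1$, and

$$
\sum_{i\in D}p_i\,\phi\big(g\,a_i(0)\big)=W_U\mathbb 1\{W_D>0\}\le W_U .
$$

Moreover, $\mathbb EW_U=\sum_{i\in U}p_i(1-R_i\pi_i)\le\sum_{i\in U}p_i(1-\beta_i)=\hat q$. Since $\phi$ is convex, Jensen's inequality gives

$$
\sum_{i\in D}\hat\pi_i\,\frac{\phi(y_i)}{1-\beta_i}\le\hat q. \tag{4}
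$$

**Step 2: recently selected clients.** By (1) and stationarity,

$$
q-y_i=\mathbb E\Big[\mathbb 1\{X_0=i\}\sum_{k=1}^{R_i}I_k\Big]\le(R_i+1)\,\mathbb E\big[\mathbb 1\{X_0=i\}M\big].
$$

We have $M\le1$, with equality when $I_0=1$. The maximal inequality therefore gives

$$
\mathbb E[(1-I_0)M]=\mathbb EM-q\le\int_0^1\min(1,q/z)\,dz-q=q\ln(1/q).
$$

Dividing the bound on $q-y_i$ by $R_i=\beta_i/\hat\pi_i$ and summing over $D$, we obtain

$$
\sum_{i\in D}\hat\pi_i\,\frac{q-y_i}{\beta_i}\le\gamma q\ln(1/q). \tag{5}
$$

**Step 3: combining the bounds.** We claim that for $0<s\le3/4$, $0<\beta<1$ and $0\le y<1$,

$$
\frac{(1-s)\phi(y)}{1-\beta}+\frac{(s-y)^+}{\beta}\ge s. \tag{6}
$$

If $y\ge s$, the first term is at least $(1-s)\phi(s)=s$. If $y<s$, put $z=y(s-y)/(1-y)\in[0,1]$. By the Cauchy–Schwarz inequality, the left side of (6) is at least

$$
\Big(\sqrt{(1-s)\phi(y)}+\sqrt{s-y}\Big)^2=s-z+2\sqrt{(1-s)z}\ge s-z+\sqrt z\ge s .
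$$

Now take $s=\min(q,3/4)$, so that $(s-y_i)^+\le q-y_i$. Add $1-s$ times (4) to (5) and apply (6) to each term. This gives $s(1-\hat q)\le(1-s)\hat q+\gamma q\ln(1/q)$, that is,

$$
s-\hat q\le\gamma q\ln(1/q).
$$

If $q\le3/4$, then $q-\hat q\le\gamma/e$. If $q>3/4$, then $q\ln(1/q)\le1-q$ gives

$$
q-\hat q\le q-\tfrac34+\gamma(1-q)\le\gamma/4<\gamma/e. \qquad∎
$$

## Appendix D. Intermediate lemmas

Throughout this appendix, $b$ and $h$ are fixed and $n$ is large. The *period* of a client is its separation plus one. A client becomes eligible exactly one period after being selected.

### D.1 Proof of Lemma 2

Extend the given rounds to an infinite orderly sequence. The leader is selected within the first $N$ rounds, and every $N$ rounds afterwards. Its selections cut time into *laps*. We number the *positions* within a lap $0,\dots,N-1$, with the leader at $0$.

**Lemma 3.** *Consider a level with $m$ clients of period $N-d$. Suppose that, from some lap on, the higher levels use all of the positions $0,\dots,s-1$ and at most $\nu$ other positions in each lap, where $0\le\nu<d\le s$ and $s+m+\nu\le N$. Then, after $N$ further laps, each of the $m$ clients is selected exactly once per lap, at a position less than $s+m+\nu$.*

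*Proof.* A member selected at position $u\ge s$ becomes eligible at position $u-d\ge0$ of the next lap. Hence each member is selected at most once per lap.

Let $u_\ell$ be the last position used by the level in lap $\ell$, or $0$ if there is none. Put

$$
v=\max(u_\ell-d+\nu,\ s+m+\nu-1)\le N-1.
$$

In lap $\ell+1$, every member becomes eligible by position $v-\nu$. This includes the members not selected in lap $\ell$, which are eligible from the start. Suppose that some member has not been selected by position $v$.

If the level has an eligible member at every position of $[s,v]$, it receives at least $v-s+1-\nu\ge m$ of these positions. Then all its members have been selected, a contradiction.

Otherwise, let $w<v-\nu$ be the last position in $[s,v]$ with no eligible member. At least $v-w-\nu$ members are selected in $(w,v]$. These members and the unselected one all became eligible in $(w,v-\nu]$. They did so at distinct positions, because they have the same period. That interval has only $v-w-\nu$ positions, again a contradiction.

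So all members are selected in lap $\ell+1$, and $u_{\ell+1}\le v\le\max(u_\ell-1,\ s+m+\nu-1)$. Iterating proves the lemma. ∎

We now treat the levels in order.

**Followers.** Apply Lemma 3 with $s=d=1$, $\nu=0$ and $m=b-2$. After $N$ laps, the leader and followers use exactly the positions $0,\dots,b-2$. We call these positions the *wall*. The positions congruent to $b-1$ modulo $b$ form the *grid*. Since $b$ divides $N$, the grid rounds form an arithmetic progression with difference $b$. The grid is the only residue class modulo $b$ that misses the wall.

**Sweeper.** The sweeper is delayed only if it becomes eligible inside the wall, and it is then selected at position $b-1$. Otherwise its position decreases by $b$ modulo $N$ from one selection to the next. Within $O(N)$ laps it is therefore on the grid, and it is never delayed again.

From then on it visits every grid position once in every $n+1$ selections. It never uses the same position in consecutive laps, since $N-b$ does not divide $N$. It appears twice in one lap only when it uses positions $b-1$ and $N-1$.

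**Switch and runners under $\mathbf R$.** The switch has period $N-1$. From a position $u\ge b$ it moves to $u-1$ in the next lap, unless the sweeper takes $u-1$, in which case it stays at $u$. This cannot happen twice in a row, so the switch reaches $b-1$ within $O(N)$ laps. Afterwards it uses $b-1$, except when the sweeper takes that position. In that case it uses $b$ and returns to $b-1$ in the next lap.

Thus levels 1–4 use all of the positions $0,\dots,b-1$ and at most two others in each lap. Apply Lemma 3 to the runners with $s=d=b$, $\nu=2$ and $m=n-1$. After $N$ more laps, they use $n-1$ of the positions $b,\dots,b+n$ and no others.

The positions used by $\mathcal G_0$ then differ from $\{0,\dots,N/b-1\}$ in $O(b)$ places per lap. The initial phase lasts $O(N^2)$ rounds and there are at most $N^3$ laps. This proves Lemma 2 under $\mathbf R$.

**Switch and runners under $\mathbf R'$.** The switch now has period $N$, so it keeps its position until the sweeper takes it. From a grid position $u<N-1$ it is pushed to $u+1$, which is off the grid. From $N-1$ it is pushed past the wall to $b-1$, and later to $b$. Within $O(N)$ laps it rests permanently at a position off the grid.

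Restart the clock at the beginning of a later lap. Call a round *open* if it is neither in the wall nor used by the switch. Every grid round is open. The sweeper and the runners are $n$ clients with period $N-b=bn$. They use only open rounds, and they use an open round exactly when one of them is eligible.

Let $t_1<t_2<\cdots$ be the rounds they use. We have $t_n<2N$. Otherwise one of them would be eligible throughout the second lap, and they would use all of its $bn$ open rounds.

All $n$ clients are ineligible exactly when they have used $n$ of the previous $bn-1$ rounds. Hence, for $j>n$,

$$
t_j\ \text{ is the first open round at or after }\ \max(t_{j-1}+1,\ t_{j-n}+bn).
$$

Since $2N+bj-1$ is a grid round, induction gives

$$
t_j\le2N+bj-1\qquad\text{for all }j\ge1. \tag{7}
$$

Fix a residue class of indices $j$ modulo $n$. Along this class, the integer $t_j-bj$ is nondecreasing and lies in $[-N,2N)$. It is therefore constant on each of at most $3N$ stretches. Within a stretch, the position of $t_j$ decreases by $b$ modulo $N$ at each step. A stretch off the grid has at most $n$ terms, because $n+1$ terms would cover a whole residue class modulo $b$ and meet the wall.

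Consequently, at most $3Nn^2$ of the rounds $t_j$ are off the grid. By (7), at least $\lfloor(T-2N)/b\rfloor$ of the $t_j$ are less than $T$. So at most $O(N^3)$ grid rounds before any time $T$ are unused. The remaining members of $\mathcal G_0$ use $b$ rounds per lap, which is $O(N^3)$ rounds over the horizon. This proves Lemma 2 under $\mathbf R'$. ∎

### D.2 The large-population limit

Fix one of the two separation vectors. Let $n\to\infty$, and allow the availability parameter $\lambda_n\in(0,1]$ to vary with $\lambda_n\to\lambda\in[0,1]$. For the stationary process, define

$$
Z_k^N(t)=\int_0^t\mathbb 1\{X_{\lfloor Ns\rfloor}\in\mathcal G_k\}\,ds,\qquad t\in\mathbb R,\quad0\le k\le b-1 .
$$

These paths vanish at $0$ and are $1$-Lipschitz, so they lie in a compact set for locally uniform convergence. Let $Z$ be any subsequential limit in distribution. It has stationary increments, and its derivatives $z_k=\dot Z_k$ satisfy $z_k\ge0$ and $\sum_kz_k=1$ almost everywhere. Along the subsequence, the participation share of $\mathcal G_k$, which equals $\mathbb EZ_k^N(1)$, converges to $\mathbb EZ_k(1)$.

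For $k\ge1$, put

$$
r_k=\frac{\max(b-k,h)}b,\qquad A_k(t)=\frac1b-\int_{t-r_k}^tz_k(s)\,ds .
$$

**Lemma 4.** *Almost surely, $A_k\ge0$ and, for $1\le k<j\le b-1$,*

$$
z_jA_k=\lambda^{j-k}z_kA_j\qquad\text{almost everywhere.} \tag{8}
$$

*Under $\mathbf R$, we have $z_0(t)=\mathbb 1\{(t-\tau)\bmod1<1/b\}$ for some random $\tau$. Under $\mathbf R'$, we have $z_0\equiv1/b$.*

*Proof.* Let $n_k(t)$ be the number of eligible members of $\mathcal G_k$ in round $t$. Define $A_k^N$ from $Z^N$ as $A_k$ is defined from $Z$. The separation in $\mathcal G_k$ is $r_kN+O(1)$, so

$$
n_k(\lfloor Nt\rfloor)/N=A_k^N(t)+O(1/N).
$$

This gives $A_k\ge0$. By (1), the variables

$$
\frac1N\Big(\mathbb 1\{X_t\in\mathcal G_j\}\,n_k(t)-\lambda_n^{j-k}\,\mathbb 1\{X_t\in\mathcal G_k\}\,n_j(t)\Big)
$$

are martingale differences bounded by $1$. Hence, for all $u<v$,

$$
\int_u^v\big(A_k^N\,dZ_j^N-\lambda_n^{j-k}A_j^N\,dZ_k^N\big)\longrightarrow0\quad\text{in }L^2 .
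$$

The integral is jointly continuous in $\lambda_n$ and the $1$-Lipschitz path $Z^N$. Its limit therefore vanishes almost surely for all rational $u<v$, which proves (8).

Given the past, a round fails to be orderly with probability at most $N\cdot N^{-6}$. So rounds $0,\dots,N^4-1$ are all orderly with probability at least $1-1/N$.

Fix an integer $L\ge1$. For a block of $2LN$ consecutive rounds, let $\Delta$ be the least number of disagreements between the rounds used by $\mathcal G_0$ and a shift of the pattern in Lemma 2. The first $N^4$ rounds contain $\lfloor N^3/(2L)\rfloor$ disjoint blocks. By Lemma 2, the sum of $\Delta$ over these blocks has expectation $O(N^3)+N^4/N=O(N^3)$. Stationarity gives $\mathbb E\Delta=O(L)$ for every block.

In particular, $\Delta/N\to0$ in probability on the block $[-LN,LN)$. Since the family of shifted limiting patterns is compact, $z_0$ has the stated form on $[-L,L]$. As $L$ is arbitrary, the lemma follows. ∎

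**Lemma 5.** *Under $\mathbf R$ with $\lambda=0$, almost surely $Z_k(1)=1/b$ for every $k$.*

*Proof.* Fix a sample path and shift time so that $\tau=0$. We show by induction that $z_k$ is the indicator of $[k/b,(k+1)/b)$ modulo $1$. This implies the claim for every shift. Lemma 4 gives the case $k=0$.

Let $k\ge1$, $s=k/b$ and $d=1-r_k\in(0,s]$. By the induction hypothesis, $\sum_{j\ge k}z_j$ is the indicator of $[s,1)$ modulo $1$. On that set, (8) with $\lambda=0$ shows that $z_k=1$ almost everywhere that $A_k>0$.

For $\ell\in\mathbb Z$, define

$$
H_\ell(u)=\int_\ell^{\ell+u}z_k,\qquad T_\ell(u)=H_\ell(1)-H_\ell(\min(u,1)).
$$

Since $z_k$ vanishes on $[\ell,\ell+s]$ and $d\le s$, we have

$$
A_k(\ell+u)=\tfrac1b-H_\ell(u)-T_{\ell-1}(u+d)\qquad\text{for }s\le u\le1. \tag{9}
$$

Taking $u=1$ gives $H_\ell(1)\le1/b$. We claim that

$$
H_\ell(u)\ge\tfrac1b-T_{\ell-1}(u+d)\qquad\text{for }s+\tfrac1b\le u\le1. \tag{10}
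$$

If $A_k(\ell+\cdot)$ has no zero in $[s,u]$, then $H_\ell(u)=u-s\ge1/b$. Otherwise, let $v$ be its last zero there. By (9),

$$
H_\ell(u)=H_\ell(v)+u-v=\tfrac1b-T_{\ell-1}(v+d)+u-v,
$$

and (10) follows because $T_{\ell-1}$ is $1$-Lipschitz.

Combining (10) with $H_\ell(1)\le1/b$ gives $T_\ell(u)\le T_{\ell-1}(u+d)$ for all $u\ge s+1/b$. Iterating until the argument exceeds $1$ shows that $T_\ell(u)=0$ for these $u$. Then (10) gives $H_\ell(s+1/b)\ge1/b$. So $z_k=1$ on $[\ell+s,\ell+s+1/b)$, and $z_k=0$ on the rest of $[\ell,\ell+1)$. ∎

**Lemma 6.** *Under $\mathbf R'$ with $\lambda>0$, almost surely each $z_k$ with $k\ge1$ equals the constant*

$$
\zeta_k(\lambda)=\frac1b\cdot\frac{\vartheta\lambda^k}{1+\vartheta\lambda^kr_k}, \tag{11}
$$

*where $\vartheta>0$ is the unique solution of $\sum_{k\ge1}\zeta_k(\lambda)=1-1/b$.*

*Proof.* All sums below are over $k\ge1$. Put $c=1-1/b$ and $W=\sum_k\lambda^kA_k$. By Lemma 4, $\sum_kz_k=c$ and $z_kW=c\lambda^kA_k$.

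We first bound the rates away from zero. The last $h$ groups all have $r_k=h/b$, so their values of $A_k$ sum to at least $h/b-ch/b>0$. Hence $W$ is bounded below by a positive deterministic constant, and

$$
z_k=\frac{c\lambda^kA_k}W\le CA_k
$$

for a deterministic $C$. This formula gives a continuous version of $z_k$. It follows that $A_k$, and then $z_k$, are continuously differentiable, and they are jointly stationary.

Write $y_k(t)=z_k(t-r_k)$. Then $\dot A_k=y_k-z_k\ge-CA_k$, so $A_k(s)\le e^CA_k(t)$ for $s\in[t-1,t]$. Consequently,

$$
\frac1b=A_k(t)+\int_{t-r_k}^tz_k\le(1+Ce^C)A_k(t).
$$

Since $W\le1$, both $A_k$ and $z_k$ are bounded below by positive deterministic constants.

Now consider the bounded stationary process $\Phi=\sum_k\lambda^kA_k\ln z_k$. Since $\lambda^kA_k/z_k=W/c$ and $\sum_k\dot z_k=0$,

$$
\dot\Phi=\sum_k\lambda^k(y_k-z_k)\ln z_k .
$$

By stationarity, $\mathbb E\dot\Phi(t)=0$, and $y_k(t)$ has the same law as $z_k(t)$. Therefore

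$$
\sum_k\lambda^k\,\mathbb E\Big[y_k\ln\frac{y_k}{z_k}-y_k+z_k\Big]=-\mathbb E\dot\Phi(t)=0 .
$$

Each bracket is nonnegative and vanishes only if $y_k=z_k$. By continuity, almost surely $y_k\equiv z_k$. So each $A_k$ is constant in time, and hence so are $W$ and each $z_k$.

With $\vartheta=c/W$, we obtain $z_k=\vartheta\lambda^k(1/b-r_kz_k)$, which is (11). The value of $\vartheta$ is unique because (11) is strictly increasing in $\vartheta$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

### E.1 Proof of Theorem 2

Take $h=\lfloor b/\rho\rfloor+1$, which is at most $b-1$ for large $b$. Since $h/b>1/\rho$, all separations lie in $[N/\rho,N-1]$ for large $n$. For fixed $b$ and $\lambda$, the availability ratio $N^{30}\lambda^{1-b}$ is at most $N^{31}$ for large $n$.

The stationary laws are unique, so clients with identical parameters have equal frequencies. The $b+1$ clients in levels 1–4 have total mass $O(1/N)$ under each of $\pi,\pi',\hat\pi$ and $\mathbf u$. Up to $O(1/N)$, the $\ell_1$ distance between any two of these distributions is therefore the $\ell_1$ distance between their vectors of group masses.

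**The first system is nearly unbiased.** We claim that

$$
\lim_{\lambda\to0}\ \limsup_{n\to\infty}\|\pi-\mathbf u\|_1=0. \tag{12}
$$

Otherwise there is a sequence with $n\to\infty$ and $\lambda_n\to0$ along which $\|\pi-\mathbf u\|_1$ stays bounded away from zero. By Lemma 5, all group masses converge to $1/b$ along a subsequence, a contradiction.

**The second system follows the mean-field formula.** Fix $\lambda>0$ and put $\zeta_0(\lambda)=1/b$. Lemmas 4 and 6 give $\pi'(\mathcal G_k)\to\zeta_k(\lambda)$ for all $k$.

Substitute $\theta=v/N$ in (2), with $v>0$ fixed. The resulting mass of $\mathcal G_0$ tends to $1/b$. For $k\ge1$, the mass of $\mathcal G_k$ tends to (11) with $v$ in place of $\vartheta$. The limiting total is strictly increasing in $v$ and equals $1$ at $v=\vartheta$. By monotonicity, the normalizing value satisfies $N\theta\to\vartheta$, so $\hat\pi(\mathcal G_k)\to\zeta_k(\lambda)$. Thus

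$$
\lim_{n\to\infty}\|\pi'-\hat\pi\|_1=0. \tag{13}
$$

**The last groups are nearly excluded.** Put $c_k=1/\max(b-k,h)$ for $0\le k\le b-1$. Let $m$ be the least index with $c_0+\dots+c_m\ge1$, which exists because each $c_k\ge1/b$. Set $S=\bigcup_{k>m}\mathcal G_k$. We claim that

$$
\lim_{\lambda\to0}\ \lim_{n\to\infty}\pi'(S)=\lim_{\lambda\to0}\sum_{k>m}\zeta_k(\lambda)=0. \tag{14}
$$

Suppose the sum stays bounded away from zero along a sequence $\lambda\to0$. By (11), so does $\vartheta\lambda^{m+1}$. Then $\vartheta\lambda^k\to\infty$ and $\zeta_k(\lambda)\to1/(br_k)=c_k$ for $1\le k\le m$. Since also $\zeta_0=c_0$, groups $0,\dots,m$ have limiting mass at least $1$, a contradiction.

By convergence of Riemann sums, as $b\to\infty$ the ratio $m/b$ tends to the solution $s$ of

$$
\int_0^s\frac{dv}{\max(1-v,\,1/\rho)}=1 .
$$

The integral up to $1-1/\rho$ equals $\ln\rho\le1$, so $s=1-1/\rho+(1-\ln\rho)/\rho=1-\sigma$. Hence

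$$
\lim_{b\to\infty}\ \lim_{n\to\infty}\frac{|S|}N=\lim_{b\to\infty}\frac{b-1-m}b=\sigma. \tag{15}
$$

**Choice of parameters.** Let $\delta=\epsilon/6$. Choose $b$ large, then $\lambda$ small, and then any sufficiently large $n$. By (12)–(15),

$$
\|\pi-\mathbf u\|_1\le\delta,\qquad\|\pi'-\hat\pi\|_1\le\delta,\qquad\pi'(S)\le\delta,\qquad\big||S|/N-\sigma\big|\le\delta .
$$

It follows that $\|\pi'-\mathbf u\|_1\ge2\big(|S|/N-\pi'(S)\big)\ge2\sigma-4\delta$. The triangle inequality then gives $\|\pi-\hat\pi\|_1\ge2\sigma-6\delta$. ∎

### E.2 Proof of Corollary 1

Apply Theorem 2 with $\rho=e$ and a small accuracy $\delta$, so that $|S|\le N/2$. As in the bias example of [1], take scalar quadratics $f_i(x)=\frac12(x-\xi_i)^2$. Let

$$
\xi_i=G\ \text{ for }i\in S,\qquad\xi_i=-\frac{G|S|}{N-|S|}\ \text{ for }i\notin S .
$$

Then $\nabla F(x)=x$ and $|\nabla f_i-\nabla F|=|\xi_i|\le G$. With $\mu=(1-\alpha)^K\in(0,1)$, the FedAvg update is

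$$
x_{t+1}=\mu x_t+(1-\mu)\xi_{X_t}.
$$

By Lemma 1, $\mathbb Ex_t$ converges to $\sum_i\pi_i\xi_i$ under $\mathbf R$, and to $\sum_i\pi_i'\xi_i$ under $\mathbf R'$. The first limit has absolute value at most $G\|\pi-\mathbf u\|_1\le\delta G$. The second is at most

$$
\delta G-(1-\delta)\frac{G|S|}{N-|S|}=-\Big(\frac1{e-1}-O(\delta)\Big)G .
$$

Taking $\delta$ small enough completes the proof. ∎
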